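# Optimal Causal Inference under Capacity-Constrained Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a causal analysis pools records from many sources, a natural safeguard is to limit how many records each source can forge. Kim (2026) computes how far an adversary obeying such limits can move one fitted estimator, and leaves valid inference under attack open. We determine what any method can achieve. For bounded outcomes, an arbitrary design, and a convex outcome model, one convex program balances the bias, noise, and greedy audit value of a vector of weights. If covariates and treatments are registered before honest outcomes are seen, its value is the length of a finite-sample confidence interval that survives every feasible attack. Under nested capacities, no valid interval improves on this length by more than a factor of 18 in the worst case over the model, even when no attack occurs. The lower bound rests on an exact simulation theorem: an adversary who never violates a matroid constraint can reproduce the law of independent contamination. If the adversary may also choose among $e^H$ covariate patterns after seeing the outcomes, the length increases by a factor of order at most $(1+H)^{1/3}$, and the exponent is sharp. For Lipschitz outcome models under a total budget, this additional power costs only a constant factor.

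**Keywords:** causal inference; data poisoning; minimax confidence intervals; balancing weights; matroids; coupling.

## 1 Introduction

An analyst who receives records from hospitals, contractors, or vendors can rarely verify each one. It is more realistic to bound the number of forgeries from each contributor, from each site, and from the network as a whole. Kim (2026) formalized this setting as append-only poisoning under nested source capacities. For augmented inverse-probability weighting (AIPW) with frozen nuisance fits, that paper shows that a greedy scan finds the worst attack exactly. Its experiments show that a few forged records can move an estimate by several standard errors.

Such an audit does not say what the analyst should report instead. The vulnerability might be a defect of AIPW that a better estimator would remove, or it might be a limit on the information in the data. Kim lists poisoning-uniform coverage, flexible learners, and cross-classified capacities as unresolved. The finite-budget refit bound in that paper exceeds realized movement by about four orders of magnitude, too much to guide the choice of a weight cap.

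There is good reason to suspect that nonlinear methods could do much better than a linear audit suggests. Suppose that each of many contributors can forge at most one record. Forgeries within a contributor are then negatively dependent, and with enough contributors this dependence might be detected and corrected. Gains of this kind do occur when entire contributors are corrupted (Qiao and Valiant, 2018). The usual lower-bound argument, which corrupts records independently, cannot exclude them. With $G$ contributors of capacity one, independent corruption violates some capacity unless each contributor uses only about $G^{-1/2}$ of its allowance.

We show that capacity limits leave no such trace, and that a linear audit is the right measure of difficulty for all estimators. The paper makes four contributions.

First, we prove that an adversary can imitate independent contamination exactly, at a constant fraction of any fractionally feasible rates, without ever exceeding a capacity (Theorem 1).

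Second, for registered designs we characterize the shortest valid confidence interval within a factor of 18 (Theorem 2). The factor does not depend on sample size, overlap, the outcome model, or the depth and size of the source hierarchy. For $K$ cross-classified hierarchies it is $18K$.

Third, we show that the optimal weights are balancing weights with additive source-specific caps. They can be combined with any learner that is refitted on the poisoned data and takes values in the outcome model (Proposition 1).

Fourth, we find the sharp worst-case price of letting the adversary choose covariates after seeing the honest outcomes (Theorem 3). For Lipschitz models with a bounded number of source groups, this price is constant (Theorem 4).

### 1.1 Relationship to existing work

Without poisoning, affine estimators of linear functionals are nearly minimax over convex classes (Donoho, 1994; Juditsky and Nemirovski, 2009). Armstrong and Kolesár (2018, 2021) develop the corresponding fixed-design intervals for regression and treatment effects. Kallus (2020) and Hirshberg and Wager (2021) study minimax balancing weights and their augmentation. Our program adds Kim's audit value to their bias–variance criterion, and our duality step follows Donoho. The new difficulty is to prove that the added term is necessary.

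Bounding influence to resist contamination is classical (Huber, 1964; Hampel et al., 1986). Lower bounds typically use independent contamination (Chen, Gao and Ren, 2018) or Hamming-distance couplings under a single budget (Acharya, Sun and Zhang, 2021; Hammami, 2026). Closest to our setting, Chaudhuri, Li and Courtade (2025) study means and Gaussian linear regression when records are corrupted independently with known, unequal probabilities. Our two-point argument shares their device of letting contamination hide part of a signal while noise hides the rest. In our problem the adversary chooses the rates, and the constraints must hold in every realization.

The simulation theorem uses the greedy contention resolution scheme of Feldman, Svensson and Zenklusen (2016). Dividing by an availability probability is a standard device in online selection (Alaei, 2014), and Gibbs measures on feasible sets appear in Aminian, Niazadeh and Nuti (2026). Those results control which elements are selected. We must also control the joint law of all reported outcomes, which requires selection probabilities that stay large after conditioning on any outcome history.

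Separations between adaptive and oblivious adversaries are known for feature selection (Deng et al., 2021) and Gaussian mean testing (Canonne et al., 2023). Theorem 3 concerns a different distinction. Both of our adversaries choose outcomes adaptively, and they differ only in when they choose covariates.

| Research line | Threat | Guarantee |
|---|---|---|
| Donoho; Armstrong and Kolesár | None | Near-optimal intervals over convex classes |
| Chaudhuri, Li and Courtade | Independent corruption at known rates | Minimax bounds for means and Gaussian regression |
| Kim | Nested capacities | Movement of one AIPW pipeline |
| This paper | Nested, crossed, or general matroid capacities | Valid intervals and lower bounds against all procedures, over convex classes |

## 2 Methods

### 2.1 Causal model and pooled records

A *row* $i$ consists of a label, source memberships, and a pair $z_i=(x_i,a_i)$ of covariates and binary treatment. A *design* is a finite set of rows. The honest design $D_0$ is arbitrary and unknown. Its outcomes are independent and satisfy
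$$
Y_i\in[0,1],\qquad \mathbb E Y_i=\mu(z_i),\qquad \mu\in\mathcal F .
$$
The model $\mathcal F$ is a convex class of measurable $[0,1]$-valued functions that contains the constant $1/2$. Examples include Hölder, monotone, additive, linear, and saturated models. For a specified target covariate distribution $\nu$, the estimand is
$$
\psi(\mu)=\int\{\mu(x,1)-\mu(x,0)\}\,d\nu(x).
$$
Under consistency and conditional exchangeability, with $\mu$ the conditional mean of the potential outcomes, this is the average treatment effect in the target population. No overlap condition is imposed.

The adversary appends a set $I$ of rows with outcomes in $[0,1]$. The analyst sees the pooled design $D=D_0\cup I$ and its outcomes, but does not see $I$.

### 2.2 Source capacities and attacks

A set of rows is *feasible* if it is independent in each of $K$ known matroids. The main example is *group capacities*, which require $|I\cap g|\le c_g$ for each source group $g$, with $c_g$ a nonnegative integer. A nested family of groups defines one matroid, so Kim's model has $K=1$. Separate hierarchies for sites and time windows give $K=2$. A total budget is a group containing every row, and a trusted source is a group of capacity zero.

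Let $\mathcal P(D)\subseteq[0,1]^D$ be the intersection of the $K$ matroid polytopes on $D$. Each of these is the convex hull of the indicators of independent sets. For group capacities,
$$
\mathcal P(D)=\Big\{\pi\in[0,1]^D:\ \sum_{i\in g\cap D}\pi_i\le c_g\ \text{ for all } g\Big\}.
$$
The *audit value* of weights $w\in\mathbb R^D$ is
$$
A(w)=\max_{\pi\in\mathcal P(D)}\sum_{i\in D}\pi_i|w_i| .
$$
For $K=1$, Kim's greedy scan with gains $|w_i|$ computes it. For crossed groups it is a linear program.

An attack has *selection complexity* $H\in[0,\infty]$ if it proceeds in two steps. It first draws a list of at most $e^H$ feasible sets disjoint from $D_0$. The list may depend on $D_0$, $\mu$, and the analyst's procedure, but is independent of the honest outcomes. The attack then sees those outcomes, picks $I$ from the list, and chooses the forged outcomes arbitrarily.

We call an attack with $H=0$ *registered*. This case arises when covariates and treatments are filed before outcomes are available. A white-box adversary who picks at most $m$ of $J$ catalog rows, as in Kim (2026), has $H\le m\log(J+1)$.

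Fix $\alpha\in(0,0.1]$ and put $s=\sqrt{2\log(2/\alpha)}$. A possibly randomized interval is *$H$-valid* if it covers $\psi(\mu)$ with probability at least $1-\alpha$ for every honest design, every outcome law in the model, and every attack of complexity $H$. An $H$-valid interval is also $0$-valid.

### 2.3 Exact simulation within the capacities

**Theorem 1.** *Let $D$ be a design and let $\pi\in\mathcal P(D)$. For $i\in D$, let $P_i$ and $R_i$ be probability measures on a standard Borel space with $dR_i/dP_i\le\Lambda$, where $\Lambda\ge1$. Suppose that*
$$
0\le\varepsilon_i\le\frac{\pi_i}{4K\Lambda}.
$$
*Then there are a random set $I\subseteq D$ and a random vector $(Y_i)_{i\in D}$ such that:*

1. *$I$ is feasible with probability one;*
2. *given $I$, the variables $(Y_i)_{i\notin I}$ are independent with laws $P_i$;*
3. *the law of $(Y_i)_{i\in D}$ is exactly $\bigotimes_{i\in D}\{(1-\varepsilon_i)P_i+\varepsilon_iR_i\}$.*

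The forged positions are dependent, but the forged values cancel that dependence. The adversary tracks an observer's posterior probability that the next row is forged, and distorts the row more strongly when this probability is small. The main task is to choose the law of $I$ so that the posterior probability never becomes too small.

Some restriction on $R_i$ is necessary. If $R_i$ and $P_i$ are mutually singular, contaminated rows are recognizable, and under the product law they can form an infeasible set. The proof is in Appendix A.1.

### 2.4 Optimal intervals for registered designs

For $w\in\mathbb R^D$, define the imbalance
$$
\beta(w)=\sup_{h\in\mathcal F-\mathcal F}\Big\{\psi(h)-\sum_{i\in D}w_ih(z_i)\Big\}.
$$
This is the length of the range of $\mu\mapsto\psi(\mu)-\sum_iw_i\mu(z_i)$ on $\mathcal F$. Let $\operatorname{mid}(w)$ be the midpoint of that range, and set
$$
T_w=\operatorname{mid}(w)+\sum_{i\in D}w_iY_i .
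$$
Our central quantity is the value of the convex program
$$
\omega(D)=\min_{w\in\mathbb R^D}\big\{\beta(w)+s\|w\|_2+2A(w)\big\}. \tag{1}
$$
The objective is continuous and coercive. Fix a minimizer $w^\star=w^\star(D)$, chosen without reference to outcomes.

**Theorem 2.**

*(a) The interval $T_{w^\star}\pm\omega(D)/2$ is $0$-valid.*

*(b) For every design $D$ and every $0\le\ell<\omega(D)/(18K)$, there is $\mu^\circ\in\mathcal F$ with the following property. If all rows of $D$ are honest and have Bernoulli outcomes with means $\mu^\circ(z_i)$, then every $0$-valid interval has length greater than $\ell$ with probability at least $0.7$.*

*(c) For the same $D$ and $\ell$, every point estimator errs by more than $\ell/2$ with probability greater than $\alpha$, for some $\mu\in\mathcal F$ and some registered attack with pooled design $D$.*

The comparison holds separately at each pooled design and includes all nonlinear procedures, such as those that screen for outliers or test for dependence within sources. Because $\omega(D)$ uses no outcomes, competing capacity policies can be compared before outcomes are collected. The proof is in Appendix A.2.

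The program also determines how weights should be capped.

**Proposition 1.**

*(a) Under group capacities, there are prices $\lambda_g\ge0$ with $A(w^\star)=\sum_gc_g\lambda_g$ such that $w^\star$ minimizes $\beta(w)+s\|w\|_2$ subject to*
$$
|w_i|\le\sum_{g\ni i}\lambda_g\qquad(i\in D).
$$

*(b) Let $\widehat\mu\in\mathcal F$ be any function of the poisoned data. The interval*
$$
\psi(\widehat\mu)+\sum_{i\in D}w_i^\star\{Y_i-\widehat\mu(z_i)\}\ \pm\ \omega(D)
$$
*is $0$-valid.*

Thus a record's cap is the sum of the prices of its contributor, its site, and any other groups containing it. Part (b) needs neither stability of the learner nor sample splitting. The proof is in Appendix A.3.

### 2.5 Attacks that select covariates

An adversary who chooses rows after seeing outcomes has a second way to do harm. The appended rows change the weights on honest records, and can be chosen to align those weights with the honest noise. The next theorem gives the exact worst-case order of this effect.

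**Theorem 3.**

*(a) For every finite $H$, there is an $H$-valid interval of length*
$$
9(1+H)^{1/3}\,\omega(D).
$$
*It is centered at $T_w$, where $w$ minimizes $\beta(w)+(1+H)^{1/3}\{2A(w)+s^2\|w\|_2^2/r\}$ and $r$ is the smallest integer power of two that is at least $\omega(D)$.*

*(b) For every finite $H\ge1000$, there are a linear outcome model and two disjoint source groups for which the following holds. Every $H$-valid interval has length at least*
$$
\frac{H^{1/3}}{35s}\,\omega(D)>0
$$
*with probability at least $1/2$ on an honest sample from some design $D$.*

Registration of covariates and treatments can therefore improve the attainable precision by an unbounded factor. For Lipschitz models with few source groups, it is unnecessary.

**Theorem 4.** *Let $\mathcal F$ consist of all $[0,1]$-valued functions with $|\mu(z)-\mu(z')|\le\rho(z,z')$, where $\rho$ is a separable metric and $\nu$ is a Borel measure. Suppose that the capacities involve $G\ge1$ groups in total. Then there is an $\infty$-valid interval of length $15\sqrt G\,\omega(D)$.*

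This covers Hölder classes of exponent at most one in any dimension. Under a total append budget, $G=K=1$. Theorems 2(b) and 4 then place the optimal length between $\omega(D)/18$ and $15\,\omega(D)$ against an unrestricted white-box adversary. The proofs are in Appendices A.4 and A.5.

## 3 Results for two standard designs

The following calculations use the dual of (1), established in Appendix A.2:
$$
\omega(D)=\sup\big\{\psi(h):h\in\mathcal F-\mathcal F,\ (h(z_i))_{i\in D}\in\mathcal B\big\}, \tag{2}
$$
$$
\mathcal B=\big\{v+u:\ |v|\in2\mathcal P(D),\ \|u\|_2\le s\big\}.
$$
Here $|v|$ is taken coordinatewise. Forgery can hide the component $v$, and sampling noise can hide $u$.

### 3.1 More contributors do not remove the error floor

Suppose that $\mu(x,a)$ is an arbitrary function of $a$ alone. Contributor $g$ has capacity $c_g$ and $n_g$ pooled rows, half in each arm. The convex set $\mathcal B$ is invariant under sign changes and permutations within contributors. Averaging in (2) therefore gives
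$$
\omega(D)=2\max\Big\{t\in[0,1]:\ \sum_gn_g\big(t-2c_g/n_g\big)_+^2\le s^2\Big\}.
$$
If every contributor has $n$ rows and capacity one, then $\omega(D)=\min\{2,\ 4/n+2s/\sqrt{|D|}\}$. The worst-case length of every valid interval is at least $2/(9n)$, however many contributors are pooled.

### 3.2 Capping cannot replace outcome structure

Suppose that the covariate takes finitely many values and that $\mathcal F$ is saturated. Let each cell $(x,a)$ contain $n_{xa}\ge1$ rows, and impose only a total budget. The empirical inverse-probability weights are
$$
w_i^{\rm ipw}=(2a_i-1)\,\nu(\{x_i\})/n_{x_ia_i}.
$$
Average a maximizer for $A(w^{\rm ipw})$ within cells to obtain values $\pi_{xa}$. Substituting $h(x,a)=(2a-1)\pi_{xa}$ in (2) yields
$$
\omega(D)\ge A(w^{\rm ipw}).
$$
In this model, the exposure created by poor overlap is unavoidable up to a constant. Any larger worst-case gain from capping must come from restrictions on the outcome regression.

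### 3.3 Scope and limitations

The outcome model and capacities must be specified, and outcomes must be bounded. Validity is required for every honest design. The lower bounds therefore need not apply to a procedure that relies on a known propensity score or on known honest source sizes. They are worst-case bounds over $\mathcal F$, and shorter intervals may be possible when outcomes are very rare.

Theorems 3 and 4 take $\nu$ to be fixed. In Theorem 2, $\nu$ may also be the empirical covariate distribution of $D$. With at most $m$ forgeries, adding $2m/|D|$ to the half-length then covers the average conditional effect in the honest sample.

The constants are not optimized, and we do not know whether the factor $\sqrt G$ in Theorem 4 is necessary. Our procedures replace the AIPW weights, so they do not give a sharp movement bound for Kim's particular ridge pipeline.

## 4 Conclusion

Under source capacities, the greedy audit measures a limit on inference itself. For registered designs, optimizing it together with bias and noise gives an interval that no procedure can shorten by more than a constant factor in the worst case. The reason is that a constrained adversary can produce data with exactly the law of an honest sample. Choosing covariates after seeing outcomes costs a further cube-root factor in general, and only a constant for Lipschitz models under a total budget.

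# Supplementary Materials

## A Proofs of the Main Results

We identify weights on a subdesign with their extension by zeros, which leaves $\beta$ and $A$ unchanged. Write $w_I$ for the restriction of $w$ to $I$, and $\xi_i=Y_i-\mu(z_i)$ for $i\in D_0$. Three facts are used repeatedly.

Since $|h|\le1$ on $\mathcal F-\mathcal F$,
$$
|\beta(w)-\beta(\tilde w)|\le\|w-\tilde w\|_1. \tag{3}
$$
For any weights, including data-dependent ones, and any feasible $I$,
$$
|T_w-\psi(\mu)|\le\tfrac12\beta(w)+\|w_I\|_1+|\langle w_{D_0},\xi\rangle|,
\qquad \|w_I\|_1\le A(w). \tag{4}
$$
For fixed $v\in\mathbb R^{D_0}$, Hoeffding's inequality gives
$$
\mathbb P\{|\langle v,\xi\rangle|>t\|v\|_2\}\le2e^{-2t^2}. \tag{5}
$$

### A.1 Proof of Theorem 1

Rows with $\pi_i=0$ are never forged and are drawn independently from $P_i$. We may thus assume that every $\pi_i$ is positive.

Let $\mathcal J$ be a nonempty family of sets closed under taking subsets. Say that $S$ *blocks* $i$ if some $J\subseteq S\setminus\{i\}$ satisfies $J\in\mathcal J$ and $J\cup\{i\}\notin\mathcal J$. The first lemma is the matroid scheme of Feldman, Svensson and Zenklusen (2016). We include a proof for completeness.

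**Lemma 1.** *Let $M$ be a matroid on a finite set $E$, let $\pi$ be a strictly positive vector in its polytope, and let $0<b<1$. Let $S$ contain each $i$ independently with probability $b\pi_i$. There is a nonempty family $\mathcal J$ of independent sets, closed under subsets, for which $S$ blocks each $i$ with probability at most $b$.*

*Proof.* We use induction on $|E|$, the empty case being trivial. Start with $W=\varnothing$. While some $i\notin W$ satisfies
$$
\mathbb P\{i\in\operatorname{span}((S\cup W)\setminus\{i\})\}>b,
$$
add it to $W$.

An addition that leaves $\operatorname{rk}(W)$ unchanged also leaves $\operatorname{rk}(S\cup W)$ unchanged. Every other addition increases $\mathbb E\operatorname{rk}(S\cup W)$ by less than $1-b$. Since $\pi>0$, we have $\operatorname{rk}(E)\ge1$. If the process reached $W=E$, it would follow that
$$
\operatorname{rk}(E)<\mathbb E|S|+(1-b)\operatorname{rk}(E)\le\operatorname{rk}(E),
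$$
because $\sum_i\pi_i\le\operatorname{rk}(E)$. The process therefore stops at a proper subset $W$.

Let $\mathcal J_W$ be the family given by induction for the restriction of $M$ to $W$. Define
$$
\mathcal J=\{J:\ J\cap W\in\mathcal J_W,\ J\setminus W\text{ is independent in the contraction }M/W\}.
$$
Its members are independent in $M$, and it is closed under subsets. For $i\in W$, the blocking bound holds by induction. If $S$ blocks $i\notin W$, then $i\in\operatorname{span}((S\cup W)\setminus\{i\})$. By the stopping rule, this event has probability at most $b$. ∎

The next lemma provides a law on feasible sets whose marginals stay large under all bounded reweightings, regardless of how many coordinates are reweighted.

**Lemma 2.** *There is a probability measure $\Gamma$ on feasible subsets of $D$, with $\Gamma(\varnothing)>0$, that has the following property. For $\tau\in[0,\Lambda]^D$, define $\Gamma_\tau(I)\propto\Gamma(I)\prod_{j\in I}\tau_j$. Whenever $\tau_i=1$,*
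$$
\Gamma_\tau(i\in I)\ge\frac{\pi_i}{4K\Lambda}.
$$

*Proof.* Apply Lemma 1 to each matroid with $b=1/(2K)$, and let $\mathcal J$ be the intersection of the resulting families. Its members are feasible. Blocking in $\mathcal J$ implies blocking in one of the $K$ families, so $S$ blocks each $i$ with probability at most $1/2$.

Put $p_j=b\pi_j/\Lambda$ and
$$
\Gamma(I)\propto\mathbf 1\{I\in\mathcal J\}\prod_{j\in I}\frac{p_j}{1-p_j}.
$$
For every conditioning event of positive probability,
$$
\Gamma_\tau\big(j\in I\mid I\setminus\{j\}=J\big)
=\mathbf 1\{J\cup\{j\}\in\mathcal J\}\,\frac{\tau_jp_j}{1-p_j+\tau_jp_j}. \tag{6}
$$
The fraction increases with $\tau_j$, and at $\tau_j=\Lambda\ge1$ it is at most $\Lambda p_j=b\pi_j$. By averaging, the same bound holds conditionally on any subset of the other coordinates. Revealing coordinates one at a time therefore couples $I\sim\Gamma_\tau$ with $S$ so that $I\subseteq S$.

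If $S$ does not block $i$, then $I\cup\{i\}\in\mathcal J$. When $\tau_i=1$, equation (6) gives
$$
\Gamma_\tau(i\in I)=p_i\,\Gamma_\tau(I\cup\{i\}\in\mathcal J)\ge p_i/2=\frac{\pi_i}{4K\Lambda}. \qquad ∎
$$

*Proof of Theorem 1.* Number the rows $1,\dots,N$, and choose versions of $dR_i/dP_i$ with values in $[0,\Lambda]$. We define recursively conditional densities $f_i(\cdot\mid y_{<i})$ with respect to $P_i$, also with values in $[0,\Lambda]$.

Given $y_{<i}$, set $\tau_j=f_j(y_j\mid y_{<j})$ for $j<i$ and $\tau_j=1$ for $j\ge i$. Define
$$
\theta_i=\frac{\varepsilon_i}{\Gamma_\tau(i\in I)},\qquad
f_i(y\mid y_{<i})=1-\theta_i+\theta_i\frac{dR_i}{dP_i}(y).
$$
Lemma 2 gives $\theta_i\in[0,1]$. Hence $f_i$ is a probability density with values in $[0,\Lambda]$, and the recursion continues.

Draw $I\sim\Gamma$ and generate the outcomes in order. If $i\notin I$, draw $Y_i\sim P_i$ independently of everything drawn so far. If $i\in I$, draw $Y_i$ with density $f_i(\cdot\mid Y_{<i})$. Properties 1 and 2 hold by construction.

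Given $I$, the density of $Y_{<i}$ with respect to $\bigotimes_{j<i}P_j$ is $\prod_{j\in I,\,j<i}f_j(y_j\mid y_{<j})$. By Bayes' rule, the conditional law of $I$ given $Y_{<i}=y_{<i}$ is exactly $\Gamma_\tau$. The conditional law of $Y_i$ given the earlier outcomes is therefore
$$
P_i+\Gamma_\tau(i\in I)\,\theta_i\,(R_i-P_i)=(1-\varepsilon_i)P_i+\varepsilon_iR_i .
$$
This law does not depend on the earlier outcomes, which proves property 3. ∎

### A.2 Proof of Theorem 2

*Coverage.* Condition on the registered set $I$. The weights $w^\star$ are then fixed, and the law of the honest outcomes is unchanged. Apply (4) and (5) with $t=s/2$. Since $2e^{-s^2/2}=\alpha$, part (a) follows.

*Duality.* The polytope $\mathcal P(D)$ is closed under decreasing coordinates toward zero. Hence $\mathcal B$ is compact and convex, with support function $s\|w\|_2+2A(w)$. Let $\mathcal H$ be the closure of
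$$
\{(\psi(h),(h(z_i))_{i\in D}):h\in\mathcal F-\mathcal F\},
$$
which is also compact and convex. The minimax theorem gives
$$
\omega(D)=\inf_w\max_{(a,y)\in\mathcal H,\ y'\in\mathcal B}\{a-\langle w,y-y'\rangle\}
=\max\{a:(a,y)\in\mathcal H,\ y\in\mathcal B\}.
$$
The origin belongs to $\mathcal H$, and $\mathcal B$ contains a ball about its origin. Multiplying a maximizer by a factor slightly below one therefore keeps it in $\mathcal H$ and moves $y$ into the interior of $\mathcal B$. It can then be approximated by elements of $\mathcal F-\mathcal F$ that satisfy the constraint. This proves (2).

*Two hypotheses.* By (2), there is $h=\mu'-\mu''$ with $\mu',\mu''\in\mathcal F$ such that
$$
\psi(h)>18K\ell,\qquad h(z_i)=v_i+u_i,\qquad \pi:=|v|/2\in\mathcal P(D),\qquad\|u\|_2\le s .
$$
We may assume that $v_i$ lies between $0$ and $h(z_i)$. Indeed, replacing $v_i$ by its projection onto that segment increases neither $|v_i|$ nor $|u_i|$.

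Put $t=1/(18K)$ and
$$
\mu^+=\frac{1-t}2+t\mu',\qquad \mu^-=\frac{1-t}2+t\mu'',\qquad \mu^\circ=\frac{\mu^++\mu^-}2 .
$$
These functions belong to $\mathcal F$ and take values in $[(1-t)/2,(1+t)/2]$. They satisfy $\psi(\mu^+)-\psi(\mu^-)>\ell$. Define
$$
q_i^\pm=\mu^\pm(z_i)\mp tv_i/2=\mu^\circ(z_i)\pm tu_i/2 .
$$
Both numbers lie between $\mu^-(z_i)$ and $\mu^+(z_i)$. Let $Q^\pm=\bigotimes_i\operatorname{Ber}(q_i^\pm)$ and $P^\circ=\bigotimes_i\operatorname{Ber}(\mu^\circ(z_i))$.

*The attacks.* Fix a sign, and let $P_i=\operatorname{Ber}(\mu^\pm(z_i))$. Let $R_i$ be the point mass at $1$ if $q_i^\pm\ge\mu^\pm(z_i)$, and at $0$ otherwise. Then $dR_i/dP_i\le\Lambda:=2/(1-t)$.

The required change of mean has magnitude $t\pi_i$, and the means of $P_i$ and $R_i$ differ by at least $1/\Lambda$. Thus $\operatorname{Ber}(q_i^\pm)=(1-\varepsilon_i)P_i+\varepsilon_iR_i$ with
$$
\varepsilon_i\le t\Lambda\pi_i\le\frac{\pi_i}{4K\Lambda}.
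$$
The last inequality follows from $16Kt\le(1-t)^2$, which holds because $16/18<(17/18)^2$.

Apply Theorem 1. Conditionally on $I$, the rows of $D\setminus I$ form an honest sample from $\mu^\pm$. A registered attack appends $I$ and draws its outcomes from their conditional law given the honest ones. Hence $Q^\pm$ is a mixture of laws generated by registered attacks with pooled design $D$ and true regression $\mu^\pm$. Every $0$-valid interval $C$ consequently satisfies
$$
Q^\pm\{\psi(\mu^\pm)\notin C\}\le\alpha .
$$

*Transfer to honest data.* Since $q_i^\pm(1-q_i^\pm)\ge(1-t^2)/4$,
$$
1+\chi^2(P^\circ\,\|\,Q^\pm)
=\prod_i\Big\{1+\frac{t^2u_i^2}{4q_i^\pm(1-q_i^\pm)}\Big\}
\le\exp\Big(\frac{t^2s^2}{1-t^2}\Big)\le(2/\alpha)^{2/323}.
$$
By the Cauchy–Schwarz inequality, any event $E$ with $Q^\pm(E)\le\alpha$ satisfies
$$
P^\circ(E)\le\alpha+\sqrt{\alpha\{(2/\alpha)^{2/323}-1\}}<0.15. \tag{7}
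$$
The middle expression increases on $(0,0.1]$ and is below $0.144$ at $0.1$. Adjoining an independent random seed does not change this calculation.

Under $P^\circ$, the interval $C$ thus contains both $\psi(\mu^+)$ and $\psi(\mu^-)$ with probability at least $0.7$. This proves (b).

For an estimator $T$, the two events $E^\pm=\{|T-\psi(\mu^\pm)|>\ell/2\}$ cover the sample space. By (7), at least one satisfies $Q^\pm(E^\pm)>\alpha$. The same inequality then holds for some component of that mixture, which proves (c). ∎

### A.3 Proof of Proposition 1

Write $\kappa_i=\sum_{g\ni i}\lambda_g$. Linear programming duality gives
$$
A(w)=\min_{\lambda\ge0}\Big\{\sum_gc_g\lambda_g+\sum_{i\in D}(|w_i|-\kappa_i)_+\Big\}.
$$
Choose $\lambda$ optimal for $w^\star$, and put $e=\sum_i(|w_i^\star|-\kappa_i)_+$. Clipping each $w_i^\star$ to $[-\kappa_i,\kappa_i]$ increases $\beta$ by at most $e$, by (3). It decreases $2A$ by at least $2e$ and does not increase the Euclidean norm. Optimality of $w^\star$ forces $e=0$.

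Thus $w^\star$ obeys the caps and $A(w^\star)=\sum_gc_g\lambda_g$. Every other $w$ obeying the caps has $A(w)\le A(w^\star)$, so it cannot have a smaller value of $\beta(w)+s\|w\|_2$. This proves (a).

The estimator in (b) differs from $T_{w^\star}$ by
$$
\psi(\widehat\mu)-\sum_iw_i^\star\widehat\mu(z_i)-\operatorname{mid}(w^\star).
$$
For every $\widehat\mu\in\mathcal F$, this has magnitude at most $\beta(w^\star)/2\le\omega(D)/2$. Theorem 2(a) completes the proof. ∎

### A.4 Proof of Theorem 3

**Upper bound.** If $\omega(D)=0$, then $w^\star=0$ and $\psi$ is constant on $\mathcal F$, so we report that constant. Assume otherwise.

Weights on $D_0$ are admissible on $D=D_0\cup I$. Conversely, restricting $w^\star(D)$ to $D_0$ increases the objective in (1) by at most $A(w^\star)\le\omega(D)/2$. Therefore
$$
\omega(D)\le\omega(D_0)\le\tfrac32\,\omega(D). \tag{8}
$$
For fixed $D_0$, the number $r=r(D)\in[\omega(D),2\omega(D))$ thus takes at most two values over all attacks.

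Let $\gamma=(1+H)^{1/3}$ and
$$
\Phi_r(w)=\beta(w)+\gamma\{2A(w)+s^2\|w\|_2^2/r\}.
$$
Let $w$ minimize $\Phi_r$ on $D$, and let $w^0$ minimize it on $D_0$ with the same $r$. Write $w'=w_{D_0}$. Since $s\|w^\star\|_2\le r$, we have $\Phi_r(w)\le\Phi_r(w^\star)\le\gamma r$. It follows that
$$
\tfrac12\beta(w)+A(w)\le\gamma r/2,\qquad A(w)\le r/2,\qquad s\|w\|_2\le r. \tag{9}
$$

We next use the standard stability argument for strongly convex objectives (Bousquet and Elisseeff, 2002). Strong convexity, (3), and $\Phi_r(w)\le\Phi_r(w^0)$ give
$$
\frac{\gamma s^2}{r}\|w'-w^0\|_2^2\le\Phi_r(w')-\Phi_r(w^0)\le\Phi_r(w')-\Phi_r(w)\le\|w_I\|_1\le\frac r2 .
$$
Hence
$$
s\|w'-w^0\|_2\le r/\sqrt{2\gamma},\qquad s\|w^0\|_2\le(1+2^{-1/2})r .
$$

Condition on the adversary's list. Then $w^0$ ranges over at most two fixed vectors, and $w'-w^0$ over at most $e^H$ fixed vectors. By (5) and a union bound, with probability at least $1-6e^{-s^2}\ge1-\alpha$, every set on the list satisfies
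$$
|\langle w^0,\xi\rangle|\le\frac{s}{\sqrt2}\|w^0\|_2\le1.21\,r,
$$
$$
|\langle w'-w^0,\xi\rangle|\le\sqrt{\frac{s^2+H}{2}}\,\|w'-w^0\|_2\le\frac{\gamma r}2 .
$$
The last step uses $s^2+H\le s^2\gamma^3$. Combining these bounds with (4) and (9) gives
$$
|T_w-\psi(\mu)|\le2.21\,\gamma r<4.5\,\gamma\,\omega(D).
$$

**Lower bound.** Let $q$ be the largest even integer at most $H^{1/3}$. Then $q\ge10$ and $q\ge0.8H^{1/3}$. Put
$$
m=q^3,\qquad n=m+mq/2,\qquad d=n+m+25m^2 .
$$

*The model.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. For each $j$ there are two treated rows. The *weak* row has covariate $e_j/q$ and belongs to a source of capacity zero. The *strong* row has covariate $e_j$ and belongs to a source of capacity $m$. On these covariate values, let
$$
\mu_\theta(x,a)=\tfrac12+\tfrac12a\langle\theta,x\rangle,\qquad\theta\in[-1,1]^d .
$$
Take $\nu$ uniform on $\{e_1,\dots,e_d\}$, so that $\psi(\mu_\theta)=\sum_j\theta_j/(2d)$.

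For $O\subseteq\{1,\dots,d\}$ of size $n$, let $D_O$ contain all weak rows and the strong rows with $j\notin O$. Give weight $q/d$ to weak rows with $j\in O$, weight $1/d$ to strong rows, and weight zero to the rest. These weights have $\beta=0$, audit value $m/d$, and squared norm $(q^2n+d-n)/d^2\le27m^2/d^2$. Since $s>2$ and $\psi$ is not constant,
$$
0<\omega(D_O)\le7sm/d. \tag{10}
$$

*Two experiments.* In the null experiment, $O$ is uniformly random, $\theta=0$, and all rows of $D_O$ are honest.

In the alternative, partition the indices uniformly at random into a set $V$ of size $mq/2$, a set $W$ of size $25m^2$, and $m$ ordered pairs. Set $\theta=\mathbf 1_V$, so that $\psi(\mu_\theta)=mq/(4d)$. The honest design consists of all weak rows and the strong rows indexed by $W$. Outcomes are Bernoulli in both experiments.

In each pair, the adversary selects the index with the larger weak outcome, breaking ties in favor of the first. It appends that index's strong row, with an independent fair bit as outcome. The attack is feasible and uses a list of $2^m\le e^H$ sets. The pooled design is $D_O$, where $O$ consists of $V$ and the unselected member of each pair.

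*Their distance.* In both experiments, the strong outcomes are independent fair bits given the pooled design and weak outcomes. Both experiments are also invariant under permutations of the indices. Let $N_1$ and $N_2$ count the weak outcomes equal to one inside and outside $O$. The conditional law of the data given $(N_1,N_2)$ is then the same in both experiments, so it suffices to compare these counts.

Under the null, $N_1\sim\operatorname{Bin}(n,1/2)$. Under the alternative, $N_1$ is a sum of independent Bernoulli variables. Of these, $mq/2$ have mean $1/2+1/(2q)$ and $m$ have mean $1/4$. Their average mean is exactly $1/2$.

Ehm (1991) proves that a sum of $n$ independent Bernoulli variables, with means $p_i$ and average mean $\bar p$, is within total variation distance
$$
\frac{\sum_i(p_i-\bar p)^2}{(n+1)\bar p(1-\bar p)}
$$
of $\operatorname{Bin}(n,\bar p)$. The two laws of $N_1$ are therefore within
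$$
\frac4{n+1}\Big(\frac m{8q}+\frac m{16}\Big)\le\frac2q\Big(\frac1{2q}+\frac14\Big)\le0.06 .
$$

In each experiment, $N_2=B+M$, where $0\le M\le m$ and $B\sim\operatorname{Bin}(25m^2,1/2)$ is independent of $(N_1,M)$. By unimodality, a unit shift of $B$ changes its law in total variation by its largest point probability, which is at most $1/(5m)$. A shift of size at most $m$ thus costs at most $1/5$. Coupling $N_1$ first and then $N_2$ shows that the experiments are within total variation distance $0.26$.

*Conclusion.* Under the null, an $H$-valid interval contains both $0$ and $mq/(4d)$ with probability at least $1-2\alpha-0.26>1/2$. The same holds conditionally on some value of $O$. By (10),
$$
\frac{mq}{4d}\ge\frac{q}{28s}\,\omega(D_O)\ge\frac{H^{1/3}}{35s}\,\omega(D_O). \qquad ∎
$$

### A.5 Proof of Theorem 4

For Lipschitz models, appended rows cannot displace more honest weight than they carry themselves. The proof adapts the truncation argument for $L^1$ contraction of Brezis and Strauss (1973).

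**Lemma 3.** *Let $\mathcal F$ be as in Theorem 4, and let $D=D_0\cup I$ with $I$ disjoint from $D_0$. Fix $r>0$ and caps $\kappa_i\in[0,\infty]$. Let $w$ and $w^0$ minimize*
$$
\Psi_r(w)=\beta(w)+s^2\|w\|_2^2/r\quad\text{subject to }|w_i|\le\kappa_i
$$
*on $D$ and $D_0$, respectively. Then $\|w_{D_0}-w^0\|_1\le\|w_I\|_1$.*

*Proof.* The class $\mathcal F-\mathcal F$ consists of all $2$-Lipschitz functions bounded in magnitude by one. By separability and a diagonal argument, each sequence in this class has a pointwise convergent subsequence. Dominated convergence then shows that its image under $h\mapsto(\psi(h),(h(z_i))_{i\in D})$ is compact.

The minimax theorem supplies $h\in\mathcal F-\mathcal F$ such that $(w,h)$ is a saddle point of
$$
\psi(h)-\sum_{i\in D}w_ih(z_i)+s^2\|w\|_2^2/r .
$$
Consequently, $w_i$ is the projection of $rh(z_i)/(2s^2)$ onto $[-\kappa_i,\kappa_i]$, and
$$
\psi(f-h)\le\sum_{i\in D}w_i(f-h)(z_i)\qquad\text{for all }f\in\mathcal F-\mathcal F. \tag{11}
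$$
The corresponding statements hold on $D_0$ for $w^0$ and some $h^0$.

For $\eta>0$, let $\delta_\eta$ be the pointwise projection of $h-h^0$ onto $[-\eta,\eta]$. Then
$$
h-\delta_\eta=\operatorname{median}(h-\eta,\,h^0,\,h+\eta),\qquad
h^0+\delta_\eta=\operatorname{median}(h^0-\eta,\,h,\,h^0+\eta).
$$
Both functions are $2$-Lipschitz and lie between $h$ and $h^0$, so both belong to $\mathcal F-\mathcal F$. Insert the first into (11) and the second into its analogue on $D_0$. Adding the two inequalities gives
$$
\sum_{i\in D_0}(w_i-w_i^0)\,\delta_\eta(z_i)\le-\sum_{i\in I}w_i\,\delta_\eta(z_i)\le\eta\|w_I\|_1 .
$$
Divide by $\eta$ and let $\eta\downarrow0$. The weights $w_i$ and $w_i^0$ are obtained by applying the same nondecreasing function to $h(z_i)$ and $h^0(z_i)$. The left side therefore tends to $\sum_{i\in D_0}|w_i-w_i^0|$. ∎

*Proof of Theorem 4.* As before, assume $\omega(D)>0$ and let $r=r(D)$. Take the prices $\lambda_g$ from Proposition 1, so that $\sum_gc_g\lambda_g\le r/2$. Round them upward by setting
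$$
k_g=\lfloor2Gc_g\lambda_g/r\rfloor+1,\qquad
\tilde\lambda_g=\frac{rk_g}{2Gc_g},\qquad
\kappa_i=\sum_{g\ni i}\tilde\lambda_g,
$$
with $\tilde\lambda_g=\infty$ when $c_g=0$. The positive integers $k_g$ sum to at most $2G$. A feasible set avoids groups of capacity zero, so
$$
\sum_{i\in I}\kappa_i\le\sum_{g:\,c_g>0}c_g\tilde\lambda_g\le r .
$$

Let $w$ and $w^0$ be the minimizers in Lemma 3, and center the interval at $T_w$. The weights $w^\star$ obey the rounded caps, so $\Psi_r(w)\le\Psi_r(w^\star)\le r$. By (3), $\Psi_r(w^0)\le\Psi_r(w_{D_0})\le2r$. Together with Lemma 3, these bounds give
$$
\beta(w)\le r,\qquad \|w_I\|_1\le r,\qquad \|w_{D_0}-w^0\|_1\le r,\qquad s\|w^0\|_2\le\sqrt2\,r .
$$

For fixed $D_0$, the vector $w^0$ is determined by $r$ and $(k_g)$. By (8), it takes at most $2\binom{2G}{G}\le2\cdot4^G$ values over all attacks. By (5), with probability at least $1-4e^{-s^2}\ge1-\alpha$, all of them satisfy
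$$
|\langle w^0,\xi\rangle|\le\sqrt{\frac{s^2+G\log4}{2}}\,\|w^0\|_2\le1.12\sqrt G\,r ,
$$
where we used $s^2\ge2\log20$. Since $|\xi_i|\le1$, we also have $|\langle w_{D_0}-w^0,\xi\rangle|\le r$. On this event, (4) gives, simultaneously for every feasible attack,
$$
|T_w-\psi(\mu)|\le\frac r2+r+r+1.12\sqrt G\,r<7.5\sqrt G\,\omega(D). \qquad ∎
$$
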